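# How a Change of Norm Proves the Critical-Window Law for Zero-Bias MLPs and Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical-window law of Anonymous (2026) gives the top Lyapunov exponent $\chi^\star$ of a zero-bias Gaussian network of width $F$ whose log-gain exceeds the linear threshold by $\nu\asymp F^{-1/2}$. It covers MLPs and connected regular graphs with node-uniform input, for a class of bounded, increasing, odd activations with a negative cubic term. With both weight scales bounded away from zero, $2F\chi^\star$ is asymptotically $F\nu^2/3$ on bipartite graphs and $F\nu^2/3-1$ otherwise. We give a short, self-contained proof of both branches. The term $-1$ is the price of one Gaussian direction, because the tangent grows essentially at the rate of its component orthogonal to the state. The lower bound is a stochastic domination, and the upper bound is Jensen's inequality in a norm that discounts the parallel component. No stationary law for the state–tangent angle is needed. In the same setting the proof gives error $O(F^{-1/2})$ in the bipartite case, and $O(F^{-1/2+\theta})$ for every $\theta>0$ in the other.

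## 1 Introduction

A random network is called chaotic when small changes of its input grow with depth, and ordered when they decay (Poole et al., 2016; Schoenholz et al., 2017). At zero bias, finite width moves the boundary between the two by an unusually large amount. The main theorem of Anonymous (2026, Theorem 3), which we call the *source*, quantifies this. For a tanh-like MLP, twice the exponent is a mean-field term $\nu^2/3$ minus a cost $1/F$, so it changes sign at $\nu\sim\sqrt{3/F}$.

Most of the source's proof is spent on the cost. It writes the cost as a stationary average involving the cosine $\rho$ between state and tangent. It must then prove ergodicity of a two-dimensional chain, expand two functions of a sample correlation, and control the corner $|\rho|=1$, where the contraction of $\rho$ degenerates.

That average can be avoided, since a Lyapunov exponent does not depend on the norm used to measure it. Let $\alpha$ and $\tau$ be the components of the tangent along and orthogonal to the state. For $0<\varepsilon\le1$,
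$$\tau^2\;\le\;\tau^2+\alpha^2\;\le\;\varepsilon^{-1}(\tau^2+\varepsilon\alpha^2).$$
We bound the growth of the left side from below and that of the right side from above. Both bounds concern a single layer and hold at every angle. For small $\varepsilon$ they agree up to $o(1/F)$.

**Notation.** On $\mathbb R^F$ we use $\langle u,v\rangle=F^{-1}\sum_ju_jv_j$ and its norm. A prime on a state variable denotes its value one layer later. Constants $C$ may change from line to line.

**Contributions.**

- *A shorter proof* of both branches of the law (Theorem 1), including the almost-sure existence of the exponent. No result of the source is assumed.
- *A slightly stronger statement.* The error has an explicit rate when the weight scales are bounded below, and $\phi'^2$ need not be monotone in $|t|$.

## 2 Setup and the reduction to one block

Let $A$ be the adjacency matrix of a fixed connected $d$-regular graph, $d\ge1$. For the MLP, let $A$ be the $1\times1$ matrix $(d)$. The state and tangent evolve by
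$$H^{\ell+1}=\phi(Z^\ell),\qquad Z^\ell=\sigma_{\rm s}H^\ell W_s^\ell+\sigma_{\rm n}AH^\ell W_n^\ell,$$
$$v^{\ell+1}=\phi'(Z^\ell)\odot\big(\sigma_{\rm s}v^\ell W_s^\ell+\sigma_{\rm n}Av^\ell W_n^\ell\big).$$
Here $\sigma_{\rm s},\sigma_{\rm n}>0$, and the $F\times F$ weight matrices have i.i.d. $\mathcal N(0,1/F)$ entries. The input is node-uniform: $H^0=\mathbf 1y_0^\top$ with $y_0\ne0$.

The top exponent is $\chi^\star=\lim_LL^{-1}\log\|v^L\|$, for any $v^0$ with a nonzero component on the eigenvector of $d$ and, for a bipartite graph, on that of $-d$. Put
$$g=\sigma_{\rm s}^2+\sigma_{\rm n}^2d^2,\qquad \log g_{\rm lin}(F)=-\mathbb E\log(\chi_F^2/F)=O(1/F),\qquad \nu=\log g-\log g_{\rm lin}(F).$$

**Activations.** We assume that $\phi$ is odd, bounded and $C^1$, and that for some $c,C>0$ and all $t$,
$$e^{-C(1+t^2)}\le\phi'(t)\le1,\qquad \big|\phi'(t)-1+\tfrac c2t^2\big|\le Ct^4. \tag{H}$$
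Every activation allowed in the source's Theorem 3 satisfies (H) with $c=-\phi'''(0)$. The first condition is among its hypotheses. The second is Taylor's theorem for an odd $C^5$ function with bounded derivatives.

**Blocks.** Since $A\mathbf 1=d\mathbf 1$, the state keeps the form $H^\ell=\mathbf 1y_\ell^\top$. Expand $v^\ell$ in an orthonormal eigenbasis of $A$. The component with eigenvalue $\lambda$ is multiplied by $\sigma_{\rm s}W_s^\ell+\sigma_{\rm n}\lambda W_n^\ell$, whose entries have variance $g_\lambda/F$, where $g_\lambda=\sigma_{\rm s}^2+\sigma_{\rm n}^2\lambda^2$. After rescaling by $(g/g_\lambda)^{\ell/2}$, this component $w_\ell\in\mathbb R^F$ obeys
$$y_{\ell+1}=\phi(M_\ell y_\ell),\qquad w_{\ell+1}=J_\ell w_\ell,\qquad J_\ell=\operatorname{diag}\big(\phi'(M_\ell y_\ell)\big)\widetilde M_\ell. \tag{1}$$
Corresponding entries of $M_\ell$ and $\widetilde M_\ell$ form i.i.d. centred Gaussian pairs, with variances $g/F$ and correlation
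$$\beta=\beta_\lambda=(\sigma_{\rm s}^2+\sigma_{\rm n}^2d\lambda)/\sqrt{gg_\lambda}.$$
Write $\chi(\beta)$ for the exponent of (1), whose existence in the window is Lemma 3. Then
$$\chi^\star=\max_\lambda\big\{\chi(\beta_\lambda)+\tfrac12\log(g_\lambda/g)\big\}, \tag{2}$$
where the maximum is over the eigenvalues present in $v^0$.

**One layer.** Condition on the past, and put $q=g\|y\|^2$. Split $w=\alpha\,y/\|y\|+w^\perp$ orthogonally, and set $\tau=\|w^\perp\|$ and $r=\beta\alpha/\|w\|$. Computing covariances gives
$$My=\sqrt q\,x,\qquad \widetilde Mw=\sqrt g\,\|w\|\,\zeta,\qquad \zeta=rx+\sqrt{1-r^2}\,\xi,$$
where $x,\xi$ are standard Gaussian vectors, independent of each other and of the past.

Let $D=\operatorname{diag}\phi'(\sqrt q\,x)$ and $f=\phi(\sqrt q\,x)/\sqrt q$. Let $P$ be the orthogonal projection onto $f^\perp$. The state, tangent and transverse gains are
$$X=\|f\|^2,\qquad B_r=\|D\zeta\|^2,\qquad T=\|PD\xi\|^2,$$
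and one layer reads
$$q'=gXq,\qquad w'=\sqrt g\,\|w\|\,D\zeta,\qquad \|w'\|^2=gB_r\|w\|^2. \tag{3}$$
In particular, $q_\ell$ is a Markov chain by itself. Also $B_r\le\|\zeta\|^2$, and the variables $\|\zeta\|^2$ are i.i.d. $\chi^2_F/F$ across layers. The strong law therefore gives, for every $g$ and $\beta$,
$$\limsup_L L^{-1}\log\|w_L\|^2\le\nu\quad\text{a.s.} \tag{4}$$

## 3 The transverse gain sets the constant

**Theorem 1 (Critical-window law).** *In the setting of §2, assume (H). Fix $0<s_0<s_1$, $\theta\in(0,\frac12)$ and $\sigma_0>0$. For large $F$ and $\nu\sqrt F\in[s_0,s_1]$, the limit $\chi^\star$ exists almost surely and is deterministic. Uniformly over this window and over $\sigma_{\rm s},\sigma_{\rm n}\ge\sigma_0$:*

*(i) for a bipartite graph, $\;2F\chi^\star=F\nu^2/3+O(F^{-1/2})$;*

*(ii) for a non-bipartite graph or the MLP, $\;2F\chi^\star=F\nu^2/3-1+O(F^{-1/2+\theta})$.*

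*Consequently, in case (ii) a sign change inside the window can occur only at $\nu=\sqrt{3/F}\,(1+o(1))$. In case (i) the exponent is positive throughout the window, and the first crossing has $0\le\nu=o(F^{-1/2})$, with $\chi^\star$ read as a $\limsup$ below the window.*

The source writes only $\sigma_{\rm s},\sigma_{\rm n}>0$, although Step 6 of its proof keeps $|\beta_{-d}|$ bounded away from 1. Nothing is lost by introducing $\sigma_0$. Appendix A.6 shows that (ii) holds with error $o(1)$ uniformly over all positive scales, and that (i) fails if $\sigma_{\rm n}^2=O(1/F)$.

*Proof sketch (Appendix A).*

1. A tangent orthogonal to the state has mean log-gain $\Lambda=\log g+\mathbb E\log B_0$. With $q$ stationary, $\Lambda\approx\nu^2/3$.
2. The projection $P$ removes one direction out of $F$, so the transverse log-gain is about $\Lambda-1/F$.
3. If $\beta=1$, the parallel component only shifts the mean of a Gaussian vector, which cannot slow the growth of $\tau$. It is also damped by a relative factor of about $1-2cq$, so $\tau^2+\varepsilon\alpha^2$ grows hardly faster. Hence $2\chi(1)\approx\Lambda-1/F$.
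4. If $|\beta|<1$, each layer shrinks $r$ by the factor $|\beta|$, up to a small noise. Hence $2\chi(\beta)\approx\Lambda$. Only a bipartite graph has such a block at the full gain $g$.

## 4 Discussion and limitations

**What the argument removes.**

| Task | In the source | Here |
|---|---|---|
| Existence of the exponent | Two-step minorization and Harris recurrence for $(q,\rho)$ (its Lemma 1) | Furstenberg–Kesten and a zero–one law |
| The constant $-1$ | Two delta-method expansions, a contraction inequality and the Bartlett decomposition (its Lemmas 2, 3, 7) | $B_0-T$ is the square of one Gaussian coordinate |
| Controlling the angle when $\beta=1$ | A drift bound, truncated stationarity and a bound on the mass near the corner (its Lemma 4, Proposition 5) | Not needed: the one-layer bounds hold at every angle |
| Blocks of smaller gain | Its Theorem 4, proved by total positivity | The bound (4) |

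**Related work.** The theorem is due to Anonymous (2026), whose proof is the only one we know. We take several ingredients from it and reprove them:

- the block decomposition and the Gaussian description of a layer;
- the integration by parts behind the double root;
- the stationarity identities for $q$;
- the use of eigenvalue interlacing.

Its Lemmas 4 and 6 also project the tangent off the state, the latter using the inequality of Anderson (1955), in order to bound the drift of $\log(1-\rho^2)$. Our lower bound applies that idea to the unnormalized length $\tau$. The matching upper bound is the new step, and it is what makes the law of $\rho$ unnecessary.

Caesar (2026) obtains an $F^{-1/2}$ displacement for zero-bias MLPs from a perturbative expansion checked by simulation. Choosing a norm to sharpen a Lyapunov bound is a standard device (see Protasov & Jungers, 2012), and weighting one coordinate by a small parameter recalls the rescaling of Pinsky & Wihstutz (1988). To leading order, the cost $1/F$ is twice the gap between the first two exponents of a Gaussian matrix product (Newman, 1986).

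**Limitations.** Like the original theorem, ours needs zero bias, a regular graph and node-uniform input. We do not treat the source's separate results on the boundary layer $\nu=O(1/F)$, and we do not identify the next term of the expansion.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

Anonymous. How root multiplicity displaces the finite-width edge of chaos in MLPs and message-passing networks. Submitted to ICLR 2027, 2026.

A. Caesar. Finite-width shift of the edge of chaos in deep neural networks, 2026. arXiv:2611.06582.

H. Furstenberg and H. Kesten. Products of random matrices. *Ann. Math. Statist.*, 31:457–469, 1960.

J. F. C. Kingman. Subadditive ergodic theory. *Ann. Probab.*, 1:883–909, 1973.

C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, 103:121–126, 1986.

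M. A. Pinsky and V. Wihstutz. Lyapunov exponents of nilpotent Itô systems. *Stochastics*, 25:43–57, 1988.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. In *NeurIPS*, 2016.

V. Yu. Protasov and R. M. Jungers. Convex optimization methods for computing the Lyapunov exponent of matrices, 2012. arXiv:1201.3218.

S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. In *ICLR*, 2017.

## A Proofs

**Proof map.** Lemma 1 expands one layer, Lemma 2 averages over $q$, and Lemma 3 shows that the exponent exists. Proposition 1 is the main step, and A.5 deduces the theorem.

Throughout, $\nu\sqrt F\in[s_0,s_1]$ and $F$ is large. Then $g=1+\nu+O(1/F)\in[1,2]$, and after one layer $0<q\le\bar q:=2\sup\phi^2$.

### A.1 One layer

Put $\delta=q+F^{-1/2}$. For a function $U$ of $(x,\xi)$, write $U=\mathcal O(h)$ if, for every $p<\infty$, we have $(\mathbb E|U|^p)^{1/p}\le C_ph$ for all $F\ge F_p$, uniformly in $q\in(0,\bar q]$ and $r\in[-1,1]$. By Hölder's inequality, $\mathcal O(h_1)\mathcal O(h_2)=\mathcal O(h_1h_2)$.

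**Lemma 1 (means, sizes and logarithms).**

*(a) For some $c_0>0$ we have $\mathbb EX\le1-c_0q$. Moreover,*
$$\mathbb EX=1-cq+O(q^2),\qquad \mathbb EB_0-\mathbb EX=\tfrac13c^2q^2+O(q^3),\qquad \mathbb EB_r-\mathbb EB_0=-r^2\big(2cq+O(q^2)\big).$$

*(b) The norms $\|f-x\|$, $\|Df-f\|$ and $\|D\zeta-\zeta\|$ are $\mathcal O(q)$. The variables $X$ and $B_r$ differ from their means by $\mathcal O(F^{-1/2})$, and $R:=B_0-T=\mathcal O(1/F)$. Each of $X,B_r,T$, and each of their reciprocals, is $1+\mathcal O(\delta)$.*

*(c) For $Y\in\{X,B_r\}$,*
$$\mathbb E\log Y=\log\mathbb EY-\tfrac1F+O(\delta^3),\qquad\text{and}\qquad \mathbb E\log T=\mathbb E\log B_0-\tfrac1F+O(\delta^3).$$

*Proof.* Let $\psi(t)=\phi(t)/t=\int_0^1\phi'(st)\,ds$. It satisfies the same two-sided bound as $\phi'$ in (H), and $\psi(t)=1-ct^2/6+O(t^4)$.

*(a)* Evaluate $\psi$ and $\phi'$ at $\sqrt q\,x_1$. Gaussian moments show that $\mathbb EX=\mathbb E[x_1^2\psi^2]$ and $\mathbb EB_0=\mathbb E\phi'^2$ are both $1-cq+O(q^2)$, while $\mathbb EB_1=\mathbb E[x_1^2\phi'^2]=1-3cq+O(q^2)$. The third formula follows from $\mathbb EB_r=r^2\mathbb EB_1+(1-r^2)\mathbb EB_0$.

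The function $(1-\mathbb EX)/q$ is continuous and positive on $(0,\bar q]$, and tends to $c$ at $0$. This gives $c_0$.

Since $(t\psi(t)^2)'=2\psi\phi'-\psi^2$, Gaussian integration by parts gives $\mathbb EX=\mathbb E[2\psi\phi'-\psi^2]$. Hence
$$\mathbb EB_0-\mathbb EX=\mathbb E(\phi'-\psi)^2=\mathbb E\big(\tfrac c3qx_1^2\big)^2+O(q^3)=\tfrac13c^2q^2+O(q^3).$$

*(b)* The three norm bounds follow from $|1-\phi'(t)|+|1-\psi(t)|\le Ct^2$. Each of $X,B_r$ is an average of $F$ i.i.d. variables with uniformly bounded moments, so it fluctuates by $\mathcal O(F^{-1/2})$.

Let $u=f/\|f\|$. Then $R=\langle u,D\xi\rangle^2$. Given $x$, this is the square of a centred Gaussian of variance $\|Du\|^2/F\le1/F$. So $R=\mathcal O(1/F)$, and each $Y\in\{X,B_r,T\}$ is $1+\mathcal O(\delta)$.

For the reciprocals it suffices to show $1/Y=\mathcal O(1)$. In all three cases
$$Y\ge\frac1F\sum_{j<F}\mu_jG_j^2,\qquad \prod_{j<F}\mu_j\ge e^{-CF(1+\|x\|^2)},$$
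with i.i.d. standard normal $G_j$ and positive weights $\mu_j$ depending on $x$. For $X$ and $B_r$, drop one channel and use (H). For $T$, diagonalize $DPD$ given $x$. It is a rank-one perturbation of $D^2$, so by interlacing its $F-1$ largest eigenvalues dominate the $F-1$ smallest of $D^2$. Their product is therefore at least $\det D^2$.

The AM–GM inequality now gives
$$1/Y\le2e^{C(1+\|x\|^2)}\prod_{j<F}|G_j|^{-2/(F-1)}.$$
Both factors are $\mathcal O(1)$. Indeed, $\mathbb Ee^{p\|x\|^2}=(1-2p/F)^{-F/2}$ is bounded for large $F$. By Jensen's inequality, the $p$-th moment of the product is at most $(\mathbb E|G_1|^{-1/2})^{4p}$ once $F-1\ge4p$.

*(c)* By (b), $\mathbb EY\ge1/\mathbb E[1/Y]$ is bounded below. Put $t=Y/\mathbb EY-1=\mathcal O(F^{-1/2})$. Each summand of $Y$ is a $\chi_1^2$ variable plus $\mathcal O(q)$, so $\mathbb Et^2=(2+O(q))/F$. Also
$$\big|\log(1+t)-t+\tfrac12t^2\big|=\Big|\int_0^t\frac{s^2\,ds}{1+s}\Big|\le|t|^3\Big(1+\frac1{1+t}\Big)=\mathcal O(F^{-3/2}).$$
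Taking expectations proves the first formula, since $\delta/F\le\delta^3$.

For the second, $R/B_0\le\log(B_0/T)\le R/T$, and both bounds are $R+\mathcal O(\delta/F)$. Finally, $\|Du-u\|=\|Df-f\|/\sqrt X=\mathcal O(q)$, so $\mathbb ER=\mathbb E\|Du\|^2/F=(1+O(q))/F$. ∎

### A.2 The state

Below, $\mathbb E_\pi$ averages over $q\sim\pi$ and over the layer.

**Lemma 2 (the mean-field term).** *The chain $q_\ell$ has a stationary law $\pi$ on $(0,\bar q]$ with $\mathbb E_\pi q^{-1}\le C\sqrt F$ and $\mathbb E_\pi q^k\le C_kF^{-k/2}$ for each fixed integer $k\ge1$. Moreover,*
$$\Lambda:=\log g+\mathbb E_\pi\log B_0=\nu^2/3+O(F^{-3/2}).$$

*Proof.* Let $V=q'/q=gX$. We have $1-1/V\le\log V\le V-1$, and the outer terms differ by $(V-1)^2/V=\mathcal O(\delta^2)$. So by Lemma 1(a), given $q$,
$$\mathbb E[1-1/V],\quad\mathbb E\log V,\quad\mathbb E[V-1]\quad\text{all equal}\quad\nu-cq+O(\delta^2). \tag{5}$$

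*Existence.* Since $\nu\gg1/F$, (5) gives $\mathbb E[1/q'\mid q]\le(1-\nu/2)/q+C$. Starting from $\bar q$, we get $\sup_\ell\mathbb E[1/q_\ell]\le C/\nu$. The Cesàro averages of the laws of $q_\ell$ are therefore tight in $(0,\bar q]$. Any limit point $\pi$ is stationary, because $q'$ is continuous in $q$, and it satisfies the same bound. In particular, $\log q$ is $\pi$-integrable.

*Moments.* Since $V=\mathbb EX+\mathcal O(F^{-1/2})$, Lemma 1(a) gives $\mathbb E[V^k\mid q]\le1-c_0q+C_kF^{-1/2}$. Stationarity of $q^k$ yields
$$c_0\,\mathbb E_\pi q^{k+1}\le C_kF^{-1/2}\,\mathbb E_\pi q^k\le C_kF^{-1/2}\big(\mathbb E_\pi q^{k+1}\big)^{k/(k+1)}.$$
This bounds the moments of order at least 2, and hence the first. Thus $\mathbb E_\pi\delta^k=O(F^{-k/2})$.

*The value of $\Lambda$.* By (5), stationarity of $\log q$ and of $q$ give
$$c\,\mathbb E_\pi q=\nu+O(F^{-1}),\qquad c\,\mathbb E_\pi q^2=\nu\,\mathbb E_\pi q+O(F^{-3/2}).$$
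So $c^2\mathbb E_\pi q^2=\nu^2+O(F^{-3/2})$. Stationarity of $\log q$ also says that $\log g=-\mathbb E_\pi\log X$. By Lemma 1(c) and (a),
$$\Lambda=\mathbb E_\pi[\log B_0-\log X]=\tfrac13c^2\,\mathbb E_\pi q^2+O(F^{-3/2})=\nu^2/3+O(F^{-3/2}).\qquad∎$$

### A.3 The exponent exists

By the *stationary start* we mean that $q_0\sim\pi$ and $w_0$ is a unit vector orthogonal to $y_0$.

We use the Furstenberg–Kesten theorem in the following form (Furstenberg & Kesten, 1960; Kingman, 1973). If $(J_\ell)$ is a stationary sequence of matrices with $\mathbb E\log^+\|J_1\|<\infty$, then $L^{-1}\log\|J_L\cdots J_1\|$ converges a.s. in $[-\infty,\infty)$, and its mean converges to the mean of the limit.

**Lemma 3 (existence).** *For each $\beta\in[-1,1]$ there is a constant $\chi(\beta)$ such that $L^{-1}\log\|w_L\|\to\chi(\beta)$ a.s., for all nonzero $y_0,w_0$. Under the stationary start, $L^{-1}\mathbb E\log\|w_L\|\to\chi(\beta)$.*

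*Proof.* Here $F$ is fixed. Let $\Pi_L=J_{L-1}\cdots J_1$, so that $w_L=\Pi_Lw_1$.

*The operator norm.* Under the stationary start, $(y_\ell,J_\ell)_{\ell\ge1}$ is stationary and the theorem applies. Fix $t\in\mathbb R$. Let $E$ be the event that $L^{-1}\log\|\Pi_L\|$ has a limit which is at most $t$, and let $h(y)=\mathbb P(E\mid y_0=y)$.

The $J_\ell$ are a.s. invertible, so $E$ is unaffected by deleting initial factors. Hence $h(y_\ell)$ is the conditional probability of $E$ given the past, and it tends to $\mathbf 1_E$. Under the stationary start the law of $h(y_\ell)$ is the same for all $\ell\ge1$, so $h(y)\in\{0,1\}$ for some $y$.

Now $h(y)=\mathbb E[h(y_1)\mid y_0=y]$, and the law of $y_1=\phi(\sqrt{q_0}\,x)$ has the same null sets for every $q_0>0$. So $h\equiv0$ or $h\equiv1$. As $t$ is arbitrary, $L^{-1}\log\|\Pi_L\|$ converges to the same constant $\chi(\beta)$ from every $y_0\neq0$.

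*A given vector.* Suppose $|r_0|<1$, and let $b_L$ be a top unit right singular vector of $\Pi_L$. Then
$$\log|\langle b_L,w_1\rangle|\;\le\;\Delta_L:=\log\frac{\|w_L\|}{\|\Pi_L\|}\;\le\;\log\|w_1\|.$$
Condition on $y_0$, on the first layer's $x$ and on all later weights. This fixes $b_L$ and leaves $\xi$ standard Gaussian. By (3), $\langle b_L,w_1\rangle$ is then Gaussian, with standard deviation $\sigma$ at least a constant times $\min_jD_{jj}$. In particular, $\mathbb P(|\langle b_L,w_1\rangle|\le s\sigma)\le s$ for all $s>0$.

By (H), $\log\min_jD_{jj}$ is square integrable, so $\sup_L\mathbb E\Delta_L^2<\infty$. Then $\sum_L\mathbb E(\Delta_L/L)^2<\infty$, and $\Delta_L/L\to0$ a.s. and in mean. This proves both claims when $|r_0|<1$.

*A parallel start.* If $|r|=1$, then $|r'|=1$ requires $Dx\parallel f$. That is, $\phi'/\psi$ must take the same value in every channel. Since $\phi'(t)/\psi(t)=1-ct^2/3+O(t^4)$ near $0$, this fails on the event $\{0<2|x_2|\le|x_1|\le\kappa\}$, for a small $\kappa$ that serves all $q\le\max(q_0,\bar q)$. So $|r_\ell|<1$ at an a.s. finite time, and we restart there. ∎

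### A.4 The exponent of a block

**Proposition 1.** *For each $\theta\in(0,\frac12)$,*
$$2\chi(1)=\Lambda-1/F+O(F^{-3/2+\theta}).$$
*For $|\beta|<1$,*
$$2\chi(\beta)=\Lambda+O\big(F^{-3/2}(1-|\beta|)^{-2}\big).$$

*Proof.* We use the stationary start, so $q_\ell\sim\pi$ for every $\ell$. By Lemma 3 it suffices to estimate $L^{-1}\mathbb E\log\|w_L\|^2$. By Lemmas 1(c) and 2,
$$\Lambda_\perp:=\log g+\mathbb E_\pi\log T=\Lambda-1/F+O(F^{-3/2}).$$
When $\beta=1$, (3) becomes
$$w'=\sqrt g\,(\alpha Dx+\tau D\xi). \tag{6}$$

*Step 1: the lower bound for $\beta=1$.* By (6), $\tau'^2=g\|\alpha PDx+\tau PD\xi\|^2$. Condition on the past and on $x$, and use a basis in which $PD\xi$ has independent Gaussian coordinates. For a centred Gaussian $G$ and a constant $m$, $|m+G|$ stochastically dominates $|G|$. Applying this in each coordinate shows that $\tau'^2$ stochastically dominates $g\tau^2T$.

Take logarithms and sum over layers. Since $\tau_0=1$,
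$$\mathbb E\log\|w_L\|^2\ge\mathbb E\log\tau_L^2\ge L\Lambda_\perp.$$
Hence $2\chi(1)\ge\Lambda_\perp$.

*Step 2: the upper bound for $\beta=1$.* Fix $\varepsilon\in(0,1]$ and let $N=\tau^2+\varepsilon\alpha^2$. One layer later, $N'=\|Pw'\|^2+\varepsilon\langle u,w'\rangle^2$, where $u=f/\|f\|$.

Insert (6) and divide by $T$. The cross term is odd in $\xi$ while $T$ is even, so it contributes zero in expectation. Given the past, therefore,
$$\mathbb E\frac{N'}{gT}=\tau^2\,\mathbb E\frac{T+\varepsilon R}{T}+\alpha^2\,\mathbb E\frac{\|PDx\|^2+\varepsilon\langle u,Dx\rangle^2}{T}. \tag{7}$$
Lemma 1(a) and (b) bound the three ratios:

- $\mathbb E[R/T]\le C/F$.
- $\mathbb E[\|PDx\|^2/T]\le Cq^2$, because $Pf=0$ and $\|Dx-f\|=\mathcal O(q)$.
- $\mathbb E[\langle u,Dx\rangle^2/T]\le\mathbb E[B_1/T]=1+\mathbb E[B_1-T]+O(\delta^2)=1-2cq+O(q^2+1/F)$.

Thus
$$\mathbb E\frac{N'}{gT}\le\tau^2\Big(1+\frac{C\varepsilon}F\Big)+\varepsilon\alpha^2\Big(1-2cq+\frac CF+\frac{Cq^2}\varepsilon\Big). \tag{8}$$

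The damping $-2cq$ absorbs the last two terms unless $q$ is atypically small or large. Precisely, for any fixed integer $k\ge1$,
$$\frac CF\le cq+\frac{C'}{F^2q},\qquad \frac{Cq^2}\varepsilon\le cq+C_k\frac{q^{k+1}}{\varepsilon^k}.$$
The first inequality is AM–GM. For the second, consider $q/\varepsilon\le c/C$ and $q/\varepsilon>c/C$ separately.

Divide (8) by $N$ and apply Jensen's inequality. Whatever the values of $\alpha$ and $\tau$,
$$\mathbb E\log\frac{N'}{gTN}\le C_k\Big(\frac\varepsilon F+\frac1{F^2q}+\frac{q^{k+1}}{\varepsilon^k}\Big). \tag{9}$$
Sum over layers, using $N_0=1$, $\|w_L\|^2\le N_L/\varepsilon$ and Lemma 2:
$$2\chi(1)\le\Lambda_\perp+C_k\big(\varepsilon F^{-1}+F^{-3/2}+\varepsilon^{-k}F^{-(k+1)/2}\big).$$
With $\varepsilon=F^{-1/2+\theta}$ and $k\ge1/\theta$, the error is $O(F^{-3/2+\theta})$.

*Step 3: the case $|\beta|<1$.* We have $\langle x,\zeta\rangle=r+\mathcal O(F^{-1/2})$, so Lemma 1(b) gives
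$$r'=\beta\,\frac{\langle f,D\zeta\rangle}{\sqrt{XB_r}}=\beta r+\mathcal O(\delta).$$
By Minkowski's inequality and Lemma 2, $\|r_{\ell+1}\|_{L^3}\le|\beta|\,\|r_\ell\|_{L^3}+CF^{-1/2}$. Since $r_0=0$, it follows that $\|r_\ell\|_{L^3}\le CF^{-1/2}/(1-|\beta|)$ for all $\ell$. Hölder's inequality then gives
$$\mathbb E[q_\ell r_\ell^2]\le CF^{-3/2}(1-|\beta|)^{-2}.$$
By Lemma 1(a) and (c), given the past, $\mathbb E\log B_r=\mathbb E\log B_0+O(qr^2+\delta^3)$. Summing $\log(gB_r)$ over layers in (3) proves the claim. ∎

### A.5 Proof of Theorem 1

Existence follows from Lemma 3 and (2). The spectrum of $A$ lies in $[-d,d]$, and it contains $-d$ exactly when the graph is bipartite. There are three kinds of block in (2).

- For $\lambda=d$ we have $g_\lambda=g$ and $\beta_\lambda=1$. By Proposition 1 and Lemma 2, twice the exponent is $\nu^2/3-1/F+O(F^{-3/2+\theta})$.
- For $\lambda=-d$ we have $g_\lambda=g$ and $1-|\beta_\lambda|=2\min(\sigma_{\rm s}^2,\sigma_{\rm n}^2d^2)/g\ge\sigma_0^2$. By the same results, twice the exponent is $\nu^2/3+O(F^{-3/2})$.
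- For $|\lambda|<d$, (4) bounds twice the exponent by $\nu+\log(g_\lambda/g)\le\nu-\sigma_0^2(d^2-\lambda^2)/2$. For large $F$ this is below a negative constant.

Taking the maximum gives (i) and (ii).

In case (ii), a sign change forces $F\nu^2/3=1+o(1)$. In case (i), $\chi^\star>0$ on the window for large $F$, while (4) gives $\chi^\star<0$ for $\nu<0$. Since $s_0>0$ is arbitrary, the first crossing satisfies $0\le\nu=o(F^{-1/2})$. ∎

### A.6 Remark: vanishing weight scales

We now drop the lower bound $\sigma_0$. The block $\lambda=d$ is unaffected, so in case (ii) it remains to bound the blocks with $|\lambda|<d$ from above. Let $K$ be a large constant.

*If $\sigma_{\rm n}^2\ge K/F$.* Lemma 1 gives $\mathbb E\log B_r\le\mathbb E\log B_0+C\delta^2$, so $2\chi(\beta)\le C/F$ for every $\beta$. Also $\log(g_\lambda/g)\le-K(d^2-\lambda^2)/(2F)$. For large $K$ these blocks therefore lie below the block $\lambda=d$.

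*If $\sigma_{\rm n}^2<K/F$.* Every block has
$$1-\beta_\lambda^2=\frac{\sigma_{\rm s}^2\sigma_{\rm n}^2(d-\lambda)^2}{gg_\lambda}\le\frac{4d^2K}F.$$
Equations (6) and (7) hold for general $\beta$ with $(\alpha,\tau^2)$ replaced by $(\beta\alpha,\ \tau^2+(1-\beta^2)\alpha^2)$. This turns $C/F$ into $C/(\varepsilon F)$ in the second bracket of (8), and hence $1/(F^2q)$ into $1/(\varepsilon^2F^2q)$ in (9). With $\varepsilon=F^{-1/6}$ and $k=2$ we obtain
$$2\chi(\beta_\lambda)\le\nu^2/3-1/F+O(F^{-7/6}).$$

So (ii) holds with error $o(1)$, uniformly over all $\sigma_{\rm s},\sigma_{\rm n}>0$. The last display also covers $\lambda=-d$. A bipartite graph with $\sigma_{\rm n}^2=O(1/F)$ therefore follows branch (ii), so branch (i) requires some restriction on the scales. ∎
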